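\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\sfK}{\mathsf{K}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\e}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Computational Threshold for Parameter Recovery\\ from Many Trajectories via Trajectory Steering}
\author{Claude}
\date{Autonomous unpublished manuscript}

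\begin{document}
\maketitle

\begin{abstract}
Recent theory for learning from $m$ independent trajectories of length $T$ shows that maximum likelihood can use the whole data budget $mT$, even for nonlinear dynamics. For the sinusoidal generalized linear model $z_{t+1}=\sin(Az_t)+\sigma w_t$ in $\R^d$, Shekhtman, Zhou, Ziemann, Matni and Tu prove such a rate for an estimator defined by exhaustive search. We ask how much of the budget a polynomial-time estimator can use, and whether the split between $m$ and $T$ then matters.

We answer this exactly for Gaussian $A$ with polynomially large entries. Let $\tau$ be the number of steps that a trajectory spends in the linear range of the sine. Assuming hardness of learning with errors (LWE), the smallest relative squared error of an efficient estimator is $(1-\tau m/d)_++o(1)$, for every polynomial length $T$. Efficient recovery thus needs $d/\tau$ trajectories, although one trajectory of polynomial length determines $A$. Below the threshold, next-state prediction is hard as well. The lower bound holds on average over $A$, with inputs generated by the system itself. To prove it, we use the sensitivity of the dynamics to past noise to steer a trajectory through given LWE samples without changing its distribution.
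\end{abstract}

\section{Introduction}

Sequential data can be collected in two ways. One can let a single experiment run for a long time, or one can restart it often. Restarts are usually the more expensive option, so it is important to know what they buy. A growing statistical theory compares the two resources. With $m$ trajectories of length $T$, it shows in many models that once $m$ passes a burn-in, the error depends on the product $mT$ alone \cite{tu,ziemann,source}.

The Hellinger localization framework of Shekhtman et al.~\cite{source} extends this principle to general maximum likelihood estimation (MLE). One of its case studies is the generalized linear model (GLM)
\[
z_{t+1}=\sin(Az_t)+\sigma w_t,\qquad z_0=0,
\]
with no stability assumption on $A\in\R^{d\times d}$. The size of $A$ enters their guarantee only through a logarithm, so the result covers strongly chaotic systems. The estimator, however, maximizes a non-concave likelihood over an exponentially large net. This leads to our question: \emph{what is the effective sample size for an efficient estimator?}

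In this work we show that it can be very different from $mT$. Let $A$ have independent $\sfN(0,\gamma^2/d)$ entries, where the gain $\gamma$ is large. A trajectory starts at scale $\sigma$ and grows by a factor of about $\gamma$ per step. It therefore stays in the linear range of the sine for
\[
\tau=\left\lfloor\frac{\log(1/\sigma)}{\log\gamma}\right\rfloor
\]
steps. These steps give $\tau m$ linear equations for each row of $A$, from which linear regression recovers a fraction $\tau m/d$ of the matrix. Our main result is that, under the LWE assumption, no efficient estimator recovers more, whatever the polynomial length $T$. The obstruction is purely computational: we also show that the MLE recovers $A$ from a single trajectory.

The difficulty in the lower bound is feedback. An LWE sample comes with a random input that the reduction cannot choose. In a trajectory, each input is the previous output plus noise, and when $\tau\ge1$ this noise is far too small to turn an output into the next LWE input. We instead perturb the noise injected $\tau$ steps earlier and let the dynamics amplify the perturbation. The perturbation is chosen so that all previously embedded samples remain valid, and a Metropolis correction keeps the law of the trajectory unchanged. We call this \emph{trajectory steering}.

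\paragraph{Paper organization.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:setup} defines the model and states the results. Section~\ref{sec:framework} develops trajectory steering and proves the threshold. Section~\ref{sec:conclusion} lists open problems. The appendices prove the statistical bound and treat numerical precision.

\section{Related Work}\label{sec:related}

We begin with system identification. For linear regression with dependent covariates, Tu et al.~\cite{tu} find a statistical transition when the number of trajectories reaches the order of the dimension. Linear systems can also be statistically hard when they are poorly excited \cite{tsiamis}. For GLM dynamics with monotone links, efficient single-trajectory algorithms are known under stability conditions \cite{foster,kowshik}. The sinusoidal link was analyzed in \cite[Section~4.3]{source}. Our threshold has no statistical counterpart, since one trajectory suffices when computation is free.

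The closest hardness result is that of Song, Zadik and Bruna \cite{song}. They show that a single periodic neuron is hard to learn from i.i.d.\ Gaussian inputs with polynomially small adversarial label noise. Their reduction is from continuous LWE \cite{bruna}, which was later derived from ordinary LWE \cite{gupte}. The idea of reading an LWE label as the phase of a periodic function comes from these works. Daniely and Vardi \cite{daniely} prove hardness for networks with random weights, with an input distribution chosen by the reduction. In our problem neither the weights nor the inputs can be chosen.

Cryptographic lower bounds for sequential problems have been obtained by designing a system around a hard problem. Examples are \cite[Proposition~E.2]{dogariu} for prediction and \cite{golowich} for reinforcement learning. Chaos is known to obstruct gradient-based training \cite{mikhaeil}, and it is discussed as an obstacle to prediction in \cite{hazan}. We know of no earlier reduction from a standard assumption to identification of a fully observed Gaussian recurrent network, of the type introduced in \cite{scs}, from its own trajectories.

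Finally, our proof borrows three tools. Using small perturbations to aim a chaotic orbit, or to write a message into it, goes back to \cite{shinbrot,hayes}. The Metropolis rule for involutions is from \cite{tierney}. Revealing a Gaussian matrix along adaptively chosen directions is the conditioning method of \cite{bolthausen}.

\section{Problem Setup and Main Results}\label{sec:setup}

\paragraph{Notation.}
We write $\norm{\cdot}$ for Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\Pi_V$ for the orthogonal projector onto $V$. For a matrix $M$, its pseudoinverse is $M^+$, its first $k$ rows are $M_{[k]}$, and $\smin(M)$ is the least of its $\min\{\text{rows},\text{columns}\}$ singular values. The rows of $A$ are $a_j^\T$. Sine and cosine act entrywise, and $\bbT=\R/\bbZ$. ``With high probability'' (w.h.p.) means with probability tending to one as $d\to\infty$. The constants $c,C$ and those hidden by $\lesssim$ are universal in Theorem~\ref{thm:stat} and its proof. Elsewhere they may depend on the fixed parameters $\kappa,\lambda,\e$ introduced below.

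\subsection{Sinusoidal GLM Dynamics in Multi-Trajectory Settings}

The dataset $\calD_{m,T}$ consists of $m$ independent runs $z^{(i)}_{1:T}$ of
\begin{equation}\label{eq:model}
z_{t+1}=\sin(Az_t)+\sigma w_t,\qquad z_0=0,\qquad w_t\sim\sfN(0,I_d)\ \text{i.i.d.}
\end{equation}
We first record that, without computational constraints, the split of the budget is irrelevant.

\begin{thm}\label{thm:stat}
Let $\sigma\in(0,1]$, $\delta\in(0,1)$ and $R\ge1$, and suppose $0<a_{\min}\le\norm{a_j}\le R$ for all $j$. Put
\[
N=m(T-1),\qquad \mu=\min\{1,\sigma a_{\min}\},\qquad \ell=\log\frac{eRdN}{\sigma\delta}.
\]
Let $\hat A$ be an MLE among matrices with row norms at most $R$. For any $m\ge1$, if $N\ge Cd^2\ell/\mu^2$, then with probability at least $1-\delta$,
\[
\norm{\hat A-A}_F^2\lesssim\frac{d^2\ell}{\mu^2N}.
\]
\end{thm}

The proof, in Appendix~\ref{app:stat}, combines standard small-ball and offset arguments \cite{simchowitz,liang} with an anti-concentration bound from \cite{source}.

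\paragraph{Comparison to existing results.}
For constant $\sigma$ and $a_{\min}$, and up to logarithms, \cite[Section~4.3]{source} requires $m\gtrsim d^{11}T$. It gives squared Frobenius error $d^4/(mT)$ and leaves the optimal unweighted rate open. Theorem~\ref{thm:stat} requires $mT\gtrsim d^2$ and gives $d^2/(mT)$. It does not subsume the Fisher-weighted bound of \cite{source}.

\subsection{The Computational Threshold}

\begin{defn}[High-gain ensemble]\label{def:ensemble}
Fix $\kappa>1/2$ and $\lambda\ge0$ such that $\lambda/\kappa$ is not a positive integer. Let $\gamma=d^\kappa$ and $\sigma=d^{-\lambda}$, and let $A$ have i.i.d.\ $\sfN(0,\gamma^2/d)$ entries. Put
\[
\tau=\lfloor\lambda/\kappa\rfloor,\qquad \alpha=\tau m/d.
\]
Both $m\ge1$ and $T\ge\tau+2$ are bounded by arbitrary fixed polynomials in $d$.
\end{defn}

The condition on $\kappa$ says that the entries of $A$ grow like some positive power of $d$. Note that $\norm{A}_F^2=(1+o(1))\gamma^2d$ w.h.p. We call a procedure \emph{efficient} if it is computed by randomized circuits of polynomial size, reading the data to polynomially many bits.

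\begin{asm}[LWE]\label{asm:lwe}
For every polynomially bounded sequence of primes $Q=Q(k)\ge k$, there are distributions $\chi$ on $\bbZ\cap[-k,k]$ with the following property. Draw $s\sim\chi^{\otimes k}$. Every polynomial-size circuit family has advantage $o(1)$ in distinguishing independent pairs $(a,\ip{s}{a}+e\bmod Q)$, with $a$ uniform on $\bbZ_Q^k$ and $e\sim\chi$, from uniform pairs.
\end{asm}

This is the usual LWE assumption with polynomial modulus and short secret. The standard $\chi$ is a rounded Gaussian of width $3\sqrt k$, which truncation to $[-k,k]$ changes by $e^{-\Omega(k)}$. The assumption follows from worst-case hardness, for quantum circuits, of approximating the shortest vector length in a lattice within every polynomial factor \cite{regev,acps}.

\begin{thm}\label{thm:main}
Consider the ensemble of Definition~\ref{def:ensemble} and fix $\e\in(0,1)$.
\begin{enumerate}[label=\textbf{(\alph*).}]
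\item There is a polynomial-time estimator, using only the first $\tau+1$ states of each trajectory, such that w.h.p.
\[
\norm{\hat A-A}_F^2\le\big((1-\alpha)_++\e\big)\gamma^2d.
\]
\item Under Assumption~\ref{asm:lwe}, every efficient estimator satisfies w.h.p.
\[
\norm{\hat A-A}_F^2\ge(1-\alpha-\e)\gamma^2d.
\]
\item Under Assumption~\ref{asm:lwe}, if $\alpha\le1-\e$, then every efficient predictor $\hat z$ computed from all the data except $z_T^{(m)}$ satisfies w.h.p.
\[
\norm{\hat z-\sin(Az_{T-1}^{(m)})}^2\ge(1/2-\e)d.
\]
\end{enumerate}
\end{thm}

We comment on the statement before proving it.

\begin{rmk}[Size of the gap]
In this ensemble all row norms lie in $[\gamma/2,2\gamma]$ w.h.p. Theorem~\ref{thm:stat} then gives $\norm{\hat A-A}_F\to0$ from one trajectory of length $d^3/\sigma^2$. For example, take $\kappa=1$ and $\lambda=5/2$, so that $\tau=2$. One trajectory of length $d^8$ determines $A$. An efficient estimator reaches any fixed relative error from $d/2$ trajectories of length four. From $d/4$ trajectories of length $d^{100}$, it misses half of $A$.
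\end{rmk}

\begin{rmk}[Prediction]
The constant $1/2$ in (c) is the variance of the sine of a uniform phase. The predictor need not be of the form $\sin(\hat Az)$, so improper learning does not avoid the barrier.
\end{rmk}

\begin{rmk}[Large noise]
If $\tau=0$, which includes $\sigma=1$, then (b) holds with $\alpha=0$ for every polynomial $m$. Hence no efficient estimator attains the guarantee of \cite[Section~4.3]{source} over parameter sets of arbitrary polynomial radius. This case is close to \cite{song}, because a single step of noise already randomizes the next phase. The threshold, and the need for steering, arise when $\tau\ge1$.
\end{rmk}

\section{The Trajectory Steering Framework}\label{sec:framework}

Section~\ref{sec:linear} analyzes the first $\tau$ steps and proves Theorem~\ref{thm:main}(a). Section~\ref{sec:control} shows that one noise vector can independently control low-dimensional projections of $\tau+1$ consecutive states. Section~\ref{sec:labeled} rewrites the model as a process that asks for LWE labels at inputs of its own making. Section~\ref{sec:steer} simulates that process from ordinary samples, and Section~\ref{sec:proof} completes the reduction.

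Throughout, we assume $\alpha\le1-\e$, since otherwise (b) is trivial. We write $\bar A=A/\gamma$ and $\nu=\sigma\gamma^\tau$. Then $\nu\le1$, the product $\nu\gamma$ is a positive power of $d$, and $\nu\to0$ if $\tau\ge1$. We use three Gaussian facts.
\begin{enumerate}[label=(F\arabic*)]
\item For $n\ge n'$, all singular values of an $n\times n'$ standard Gaussian matrix are within $\sqrt{n'}+u$ of $\sqrt n$, except with probability $2e^{-u^2/2}$ \cite{davidson}.
\item If $g$ is Gaussian with covariance $\Sigma$ and any mean, then $\norm{g}^2\ge(1-u)\operatorname{tr}\Sigma$, except with probability $\exp(-u^2\operatorname{tr}\Sigma/(4\norm{\Sigma}))$ \cite{anderson,laurent}.
\item Suppose $A$ is revealed on a sequence of vectors, each determined by earlier answers and independent randomness. Conditionally on all of this, the restriction of $A$ to the orthogonal complement of their span has its original Gaussian law. This follows from rotation invariance by induction.
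\end{enumerate}

\subsection{The Linear Phase}\label{sec:linear}

Let $Z_t,W_t\in\R^{d\times m}$ collect the states and noises at time $t$. Define
\[
\bar Z_t=\frac{Z_t}{\sigma\gamma^{t-1}\sqrt d},\qquad
\bar Z=[\bar Z_1,\dots,\bar Z_\tau],\qquad
S=\operatorname{range}\bar Z,\qquad V=S^\perp.
\]
Almost surely $\dim V=(1-\alpha)d\ge\e d$. If $\tau=0$, then $V=\R^d$ and all statements about $\bar Z$ are void. Let $\calF$ be generated by $W_0,\dots,W_{\tau-1}$, $\bar Z$ and $A\Pi_S$. By (F3), given $\calF$ the rows of $A\Pi_V$ are i.i.d.\ $\sfN(0,\gamma^2\Pi_V/d)$.

Put $\eta=\e/16$. Call $\varphi\in\R^d$ \emph{regular} if at most $\e d/2$ of its coordinates satisfy $|\cos\varphi_j|<\eta$.

\begin{prop}\label{prop:linear}
Let $\tau\ge1$. There are constants $c_1,C_1>0$ such that w.h.p.\ the singular values of $\bar Z$ lie in $[c_1,C_1]$. Moreover, w.h.p.\ for every $1\le t\le\tau$, all vectors $Az_t^{(i)}$ are regular and $\norm{\bar Z_{t+1}-\bar A\bar Z_t}_F=o(\sqrt d)$.
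\end{prop}

\begin{proof}
By (F1), w.h.p.\ $\norm{\bar A}\le3$ and $\norm{W_t}\le3\sqrt d$ for $t\le\tau$. With $X_t=AZ_t=\sigma\gamma^t\sqrt d\,\bar A\bar Z_t$, we have
\begin{equation}\label{eq:residual}
\bar Z_{t+1}-\bar A\bar Z_t=\frac{\sin X_t-X_t}{\sigma\gamma^t\sqrt d}+\frac{W_t}{\gamma^t\sqrt d}.
\end{equation}
Suppose $t<\tau$ and $\norm{\bar Z_t}\lesssim1$. Then $\norm{X_t}\lesssim\sigma\gamma^t\sqrt d\le\sqrt d/\gamma\to0$. The operator norm is submultiplicative under entrywise products, so $\norm{\sin X_t-X_t}\lesssim\norm{X_t}^3$, and \eqref{eq:residual} is $o(1)$ in operator norm. By induction,
\begin{equation}\label{eq:krylov}
\norm{\bar Z_t-Y_t}=o(1)\quad(t\le\tau),\qquad Y_t:=\bar A^{t-1}W_0/\sqrt d.
\end{equation}
In particular $\norm{Az_t^{(i)}}\lesssim\nu\sqrt d$ for $t\le\tau$. Only $o(d)$ coordinates of such a vector exceed $1$ in modulus, so it is regular.

For $t=\tau$, put $X'=\nu\bar A^\tau W_0$. By \eqref{eq:krylov}, $\norm{X_\tau-X'}_F=o(\nu d)$. Given $A$, the entries of $X'$ are centered Gaussians of variance $O(\nu^2)$, so $\norm{\sin X'-X'}_F^2$ has conditional mean $O(\nu^6d^2)$. Since $\sin x-x$ is $2$-Lipschitz, w.h.p.\ $\norm{\sin X_\tau-X_\tau}_F=o(\nu d)$. Thus \eqref{eq:residual} is $o(\sqrt d)$ in Frobenius norm for all $t\le\tau$.

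It remains to bound $\smin([Y_1,\dots,Y_\tau])$. Let $P_t$ project onto the range of $[Y_1,\dots,Y_t]$, with $P_0=0$. Write $(I-P_{t-1})Y_t=O_tR_t$, where $O_t$ has $m$ orthonormal columns. As $(I-P_t)\bar AP_{t-1}=0$,
\[
(I-P_t)Y_{t+1}=(I-P_t)\bar AO_tR_t.
\]
By (F3), $\sqrt d\,\bar AO_t$ is standard Gaussian given $Y_1,\dots,Y_t$. For $t<\tau$ the rank of $I-P_t$ is at least $m+\e d$. Hence (F1) gives $\smin(R_1)\ge\e/3$ and $\smin(R_{t+1})\ge(\e/3)\smin(R_t)$ w.h.p. The triangular factor of $[Y_1,\dots,Y_\tau]$ has bounded norm and $\tau$ diagonal blocks with bounded inverses, so its inverse is bounded. Now apply \eqref{eq:krylov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $\tau=0$, take $\hat A=0$. Otherwise, for general $\alpha$, keep $m'=\min\{m,\lfloor(1-\e/2)d/\tau\rfloor\}$ trajectories and set $\hat A=\gamma[\bar Z_2,\dots,\bar Z_{\tau+1}]\bar Z^+$. Proposition~\ref{prop:linear}, with $\e/2$ in place of $\e$, gives $\norm{\hat A-A\Pi_S}_F=o(\gamma\sqrt d)$. Finally, $\norm{A\Pi_V}_F^2=(1-\tau m'/d+o(1))\gamma^2d$ w.h.p.
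\end{proof}

\subsection{Controllability Along Regular Trajectories}\label{sec:control}

Given vectors $\varphi^1,\dots,\varphi^\tau\in\R^d$ and a matrix $U$ with $d$ rows, define
\begin{equation}\label{eq:J}
M_0=I,\qquad M_j=\operatorname{diag}(\cos\varphi^j)\bar AM_{j-1},\qquad
J(A,U,\varphi^{1:\tau})=\begin{bmatrix}U^\T M_0\\ \vdots\\ U^\T M_\tau\end{bmatrix}.
\end{equation}
Along a trajectory the phases depend on $A$ in a complicated way. We therefore prove a bound that is uniform over regular phases.

\begin{prop}\label{prop:control}
There is a constant $\rho_0>0$ such that w.h.p.\ the pair $(A,V)$ has the following property. Let $\varphi^1,\dots,\varphi^\tau$ be any regular vectors, and let $U^\circ$ have $n\le\sqrt d$ independent $\sfN(0,\Pi_V/d)$ columns. Then $\smin(J(A,U^\circ,\varphi^{1:\tau}))\ge4\rho_0$, except with probability $e^{-cd}$ over $U^\circ$.
\end{prop}

\begin{proof}
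We first show that w.h.p., for all regular $\varphi^{1:\tau}$ and all $u\in\R^{\tau+1}$,
\begin{equation}\label{eq:frob}
\Big\lVert\Pi_V\sum_{j=0}^\tau u_jM_j\Big\rVert_F^2\ge cd\norm{u}^2.
\end{equation}
Fix the matrices $D_j=\operatorname{diag}(\cos\varphi^j)$ and condition on $\calF$. We run $r=\lfloor\e d/(4(\tau+1))\rfloor$ rounds, revealing $A$ on a growing subspace $E\subseteq V$, initially $\{0\}$. A round picks a unit vector $x_0\in V\cap E^\perp$ and considers $x_j=M_jx_0$ for $j=0,\dots,\tau$ in turn. It records $p_j=\operatorname{dist}(\Pi_Vx_j,E)$, adds $\Pi_Vx_j$ to $E$, and then reveals $\bar Ax_j$. Thus $p_0=1$, and $\dim E\le\e d/4$ at all times.

Just before it is revealed, $\bar Ax_j$ is Gaussian with covariance $p_j^2I/d$, by (F3). For $j<\tau$ we have $p_{j+1}=\norm{B\bar Ax_j}$, where $B=\Pi_{V\cap E^\perp}D_{j+1}$ is already determined. We have $\norm{B}\le1$, and regularity gives
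\[
\norm{B}_F^2=\sum_{l=1}^d(D_{j+1})_{ll}^2\,(\Pi_{V\cap E^\perp})_{ll}
\ge\eta^2\big(\dim V-\dim E-\e d/2\big)\ge\eta^2\e d/4.
\]
By (F2), $p_{j+1}\ge cp_j$ except with conditional probability $e^{-cd}$. Call a round successful if this holds for all $j<\tau$. At least half of the rounds succeed, except with probability $2^r(\tau e^{-cd})^{r/2}\le e^{-c'd^2}$.

Suppose $\norm{\bar A}\le3$. In a successful round, the triangular factor of $[\Pi_Vx_0,\dots,\Pi_Vx_\tau]$ has bounded entries and diagonal bounded below. Hence $\norm{\Pi_V\sum_ju_jM_jx_0}\ge c\norm{u}$ for every $u$. The starting vectors of the rounds are orthonormal, so summing squares gives \eqref{eq:frob} for the fixed $D_{1:\tau}$. The admissible $D_{1:\tau}$ have a $\delta$-net of size $(C/\delta)^{\tau d}$ in operator norm. Passing to a net point changes the matrix in \eqref{eq:frob} by at most $C\delta\sqrt d\norm{u}$ in Frobenius norm. A union bound, with $\delta$ a small constant, proves \eqref{eq:frob} uniformly.

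Now fix a unit vector $u=(u_{jl})\in\R^{(\tau+1)n}$ and put $N_l=\sum_ju_{jl}M_j$. Over the randomness of $U^\circ$, the vector $J^\T u$ is Gaussian with covariance $d^{-1}\sum_lN_l^\T\Pi_VN_l$. This covariance has trace at least $c$, by \eqref{eq:frob}, and norm at most $C/d$. By (F2), $\norm{J^\T u}\ge c$ except with probability $e^{-cd}$. Also $\norm{J}\le C$ with the same probability, by (F1). A union bound over a net of the sphere of size $C^{(\tau+1)n}=e^{o(d)}$ finishes the proof.
\end{proof}

\subsection{A Labeled Process}\label{sec:labeled}

Set
\[
\beta=\min\{\kappa-\tfrac12,\ (\tau+1)\kappa-\lambda,\ 1\},\qquad k=\lfloor d^{\beta/8}\rfloor,\qquad q=\gamma/k^3,
\]
and let $Q$ be the least prime above $d^2\gamma mT/\sigma$. Then $Q$ is polynomial in $k$, and
\begin{equation}\label{eq:scales}
k^2\le\sqrt d,\qquad \sqrt d/\gamma\le k^{-8},\qquad 1/(\nu\gamma)\le k^{-8}.
\end{equation}

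A \emph{label kernel} is a conditional density $\sfK(b\mid x)$ of $b\in\bbT^k$ given $x=(x_1,\dots,x_k)\in(\bbT^k)^k$. A \emph{sample} is a pair $(x,b)$ with $x$ uniform and $b\sim\sfK(\cdot\mid x)$. We convert $k$ LWE pairs into one sample by adding independent $\mathrm{Unif}[0,1)$ variables to all entries and dividing by $Q$. Uniform pairs give the kernel $\sfK_{\rm unif}\equiv1$. Pairs with secret $s$ give a kernel $\sfK_s$ under which
\begin{equation}\label{eq:label}
\operatorname{dist}\big(b_j-\ip{s}{x_j},\bbZ\big)\le3k^2/Q,\qquad j=1,\dots,k.
\end{equation}

Given a kernel $\sfK$ and a number $\theta\in[0,2\pi k^{-3/2}]$, the \emph{labeled process} runs as follows.
\begin{enumerate}
\item Draw $A^0$ from the ensemble, and use it to run all $m$ trajectories up to time $\tau$. This defines $\bar Z$, $S$, $V$ and $\calF$.
\item Obtain $A'$ from $A^0$ by multiplying the $V$-component of each of the first $k$ rows by $\sqrt{1-\theta^2}$. Draw a standard Gaussian $\Gamma\in\R^{d\times k^2}$ and set
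\[
U=[U_1,\dots,U_k]=d^{-1/2}(I+Q^2\bar Z\bar Z^\T)^{-1/2}\Gamma,\qquad U_j\in\R^{d\times k}.
\]
\item Complete the trajectories one after another by $z_{t+1}=\sin\varphi_t+\sigma w_t$. Here $\varphi_t=A'z_t$ for $t\le\tau$, while for $\tau<t<T$,
\[
\varphi_t=A'z_t+2\pi(b_t,0),\qquad b_t\sim\sfK(\cdot\mid qU^\T z_t\bmod1).
\]
\end{enumerate}
We call the pairs $(i,t)$ with $\tau<t<T$ \emph{stages}, and order them as they occur. The output of the process consists of $A'$, $U$, the noises and the labels. Since $A'$ and $A^0$ agree on $S$, the output determines all states and phases.

\begin{prop}\label{prop:worlds}
\leavevmode
\begin{enumerate}[label=\textbf{(\alph*).}]
\item Let $\sfK=\sfK_{\rm unif}$. At each stage, $(\varphi_t)_{[k]}$ is uniform modulo $2\pi$ and independent of everything generated earlier. Given $\calD_{m,T}$, the rows of $A'_{[k]}\Pi_V$ are i.i.d.\ $\sfN(0,(1-\theta^2)\gamma^2\Pi_V/d)$.
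\item Let $\sfK=\sfK_s$ and $\theta=2\pi\norm{s}/k^3$, where $s\in(\bbZ\cap[-k,k])^k$. There are matrices $A$ and $U^\circ$, determined by $s$ and the output, for which the following hold uniformly in $s$.
\begin{enumerate}[label=(\roman*)]
\item W.h.p., $\norm{A-A'}=o(\gamma)$, $\norm{U-U^\circ}=o(1)$, and every $\varphi_t$ is within $o(1)$ of $Az_t$ modulo $2\pi$.
\item The law of $(A,\calD_{m,T},U^\circ)$ is within $o(1)$ in total variation of the following law. The pair $(A,\calD_{m,T})$ follows Definition~\ref{def:ensemble}, and given this pair, $U^\circ$ has i.i.d.\ $\sfN(0,\Pi_V/d)$ columns.
\end{enumerate}
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{(a).} The first claim holds because the labels are independent and uniform. The dataset is then determined by $\calF$, the last $d-k$ rows of $A'$, the uniform phases and the later noises. Given $\calF$, these are jointly independent of $A'_{[k]}\Pi_V$.

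\textbf{(b).} Write $s=\norm{s}\hat s$ with $\norm{\hat s}=1$. For $j\le k$, put
\[
g_j=\frac{\sqrt d\,\Pi_Va'_j}{\gamma\sqrt{1-\theta^2}},\qquad
\xi_j=\sqrt d\,\Pi_VU_j\hat s,\qquad
\xi_j'=\sqrt{1-\theta^2}\,\xi_j-\theta g_j.
\]
Since $\Pi_VU=\Pi_V\Gamma/\sqrt d$, given $\calF$ the $g_j$ and $\xi_j$ are independent standard Gaussians on $V$. Define
\[
a_j=a_j'+2\pi q\,\Pi_VU_js,\qquad U_j^\circ=\Pi_VU_j+d^{-1/2}(\xi_j'-\xi_j)\hat s^\T\qquad(j\le k),
\]
and let $a_j=a_j'$ for $j>k$. For $j\le k$ we get $\sqrt d\,\Pi_Va_j/\gamma=\sqrt{1-\theta^2}\,g_j+\theta\xi_j$. This vector and $\xi_j'$ are a rotation of $(g_j,\xi_j)$, so they are independent standard Gaussians on $V$. Also $A\Pi_S=A^0\Pi_S$. Hence $A$ and the states up to time $\tau$ have exactly their law under the ensemble, and given them $U^\circ$ has the law claimed in (ii).

By (F1) and Proposition~\ref{prop:linear}, w.h.p.
\[
\norm{\Pi_SU}\lesssim1/Q,\qquad \norm{A-A'}\lesssim\theta\gamma,\qquad \norm{U-U^\circ}\lesssim\theta+1/Q,
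\]
and all states have norm at most $3\sqrt d$. For $t\le\tau$ we have $\varphi_t=Az_t$. At a stage, let $x=qU^\T z_t\bmod1$. Because $s$ is integral,
\[
\ip{a_j}{z_t}=\ip{a'_j}{z_t}+2\pi\ip{s}{x_j}-2\pi q\ip{\Pi_SU_js}{z_t}\pmod{2\pi},\qquad j\le k.
\]
With \eqref{eq:label}, this puts $\varphi_t$ within $C\gamma d/Q$ of $Az_t$ modulo $2\pi$, which proves (i). Each transition is therefore within $C\gamma d/(Q\sigma)$ in total variation of the transition \eqref{eq:model}. These errors sum to $O(1/d)$, which proves (ii).
\end{proof}

\subsection{Steering the Process Through Given Samples}\label{sec:steer}

The labeled process needs a label at the input $qU^\T z_t$. The reduction only has labels at independent uniform inputs. We now move the trajectory onto one of those inputs.

Consider stage $(i,t)$, after $z_t$ is drawn and before its label is. Let $w=w_{t-\tau-1}$ be the noise that produced $z_{t-\tau}$. Hold $A'$, $U$, all labels and all other noises fixed. Then $z_{t-\tau},\dots,z_t$ and $\bar Z$ are functions of $w$. Define
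\[
\Psi(w)=\left(\frac{U^\T z_{t-\tau+j}(w)}{\sigma\gamma^j}\right)_{j=0}^{\tau},\qquad
J(w)=D\Psi(w)=J(A',U,\varphi_{t-\tau},\dots,\varphi_{t-1}),
\]
where the last equality is the chain rule. Also put $f(w)=-\norm{w}^2/2+H(\bar Z(w))$, with
\[
H(\bar Z)=\frac{k^2}{2}\log\det(I+Q^2\bar Z^\T\bar Z)
-\frac{\theta^2d}{2(1-\theta^2)\gamma^2}\norm{A'_{[k]}(I-\bar Z\bar Z^+)}_F^2.
\]
A \emph{trial} consists of three operations.
\begin{enumerate}
\item Take a fresh sample $(x,b)$. Let $h\in[-\frac1{2q},\frac1{2q})^{k^2}$ solve $q(U^\T z_t+h)=x\bmod1$, and put $\bar h=(0,\dots,0,h/\nu)$. Draw $\rho$ uniformly from $[\rho_0,2\rho_0]$.
\item Starting at $w$, follow the vector field $X_h=J^+\bar h$ for unit time. Reject if $\smin(J)\le\rho$ anywhere on the way. Otherwise call the endpoint $w'=\Phi_h(w)$.
\item Replace $w$ by $w'$ with probability $\min\{1,e^{f(w')-f(w)}\det D\Phi_h(w)\}$.
\end{enumerate}
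Since $JX_h=\bar h$, we have $\Psi(w')=\Psi(w)+\bar h$. An accepted trial thus moves the current input exactly to $x$ and leaves $U^\T z_j$ unchanged for all $j<t$.

The \emph{simulator} follows the labeled process, but at each stage it runs $k$ trials and takes $b_t$ to be the label of the last accepted sample. It \emph{fails} if no trial is accepted. For the analysis, the \emph{completed simulator} continues after a failure by drawing $b_t$ from $\sfK$ at the current input.

\begin{prop}\label{prop:exact}
For every kernel, the variables of the completed simulator after each stage, and at the end, have exactly the same law as those of the labeled process.
\end{prop}

\begin{proof}
We use induction over the stages. We first compute the joint density, in the labeled process, of the variables drawn before the current label.

The pairs $(A',W_{0:\tau-1})$ and $(A^0,W_{0:\tau-1})$ have the same $\calF$-data and differ only in the conditional variance of the first $k$ rows on $V$. The density of the first pair relative to the second is therefore a constant times the exponential of the second term of $H$. Given $\bar Z$, the density of $U$ is a constant times
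\[
\det(I+Q^2\bar Z^\T\bar Z)^{k^2/2}\exp\Big(-\tfrac d2\norm{U}_F^2-\tfrac d2Q^2\norm{\bar Z^\T U}_F^2\Big).
\]
As a function of $w$, the joint density is thus proportional to
\begin{equation}\label{eq:density}
e^{f(w)}\cdot\exp\Big(-\tfrac d2Q^2\norm{\bar Z^\T U}_F^2\Big)\prod_{\text{earlier stages}}\sfK(b\mid qU^\T z\bmod1).
\end{equation}
Every factor after the first depends on the states only through projections $U^\T z$ that $\Phi_h$ preserves. These factors, including the unknown kernel, cancel from the density ratio.

Because $x$ is uniform, $h$ is uniform on its cube and independent of the current variables. For fixed $\rho$, the map $(w,h)\mapsto(\Phi_h(w),-h)$ is a smooth involution of the open set on which the second operation does not reject, since $X_{-h}=-X_h$ retraces the path. Its absolute Jacobian is $\det D\Phi_h(w)$. For a smooth involution $F$ and a density $\pi$, moving from $y$ to $F(y)$ with probability $\min\{1,\pi(F(y))|\det DF(y)|/\pi(y)\}$ preserves $\pi$ \cite{tierney}. Hence each trial preserves the joint law, and so do $k$ trials.

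The trials never read the labels of the new samples. So, given all other variables, the selected label has law $\sfK(\cdot\mid x)$, where $x$ is its input. That input equals the final value of $qU^\T z_t\bmod1$. This completes the induction.
\end{proof}

Call the variables at a stage \emph{steerable} if $\norm{A'}\le4\gamma$, $\norm{U}\le2$, $\norm{w}\le3\sqrt d$, the singular values of $\bar Z$ lie in $[c_1/2,2C_1]$, and $\smin(J(w))\ge3\rho_0$.

\begin{prop}\label{prop:accept}
The following hold for large $d$.
\begin{enumerate}[label=\textbf{(\alph*).}]
\item Suppose $\norm{A'}\le4\gamma$. During the entire run, each noise vector and each phase vector moves by $O(k^{-3})$ after it is first defined, and $\bar Z$ moves by $O(k^{-3})$ in Frobenius norm.
\item From steerable variables, a trial is accepted with probability at least $1/3$.
\end{enumerate}
\end{prop}

\begin{proof}
We have $\norm{h}\le k/q=k^4/\gamma$, so \eqref{eq:scales} gives
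\begin{equation}\label{eq:h}
\sqrt d\,\norm{h}\le k^{-4},\qquad \norm{\bar h}=\norm{h}/\nu\le k^{-4}.
\end{equation}
Write $y_j=z_{t-\tau+j}(w)$ for $0\le j\le\tau$, and let $\Delta$ be the coordinatewise Laplacian in $w$. We claim that
\begin{equation}\label{eq:derivs}
\norm{Dy_j}\lesssim\sigma\gamma^j,\qquad
\norm{D^2y_j}\lesssim\sigma^2\gamma^{2j},\qquad
\norm{\Delta y_j}\lesssim\sqrt d\,\sigma^2\gamma^{2j},
\end{equation}
where $D^2y_j$ is measured as a bilinear map. This holds for $j=0$, as $Dy_0=\sigma I$. Next, $y_{j+1}=\sin\varphi+\text{const}$ with $\varphi=A'y_j+\text{const}$. Entrywise products satisfy $\norm{u\odot v}\le\norm{u}\norm{v}$, so
\[
\norm{Dy_{j+1}}\le\norm{D\varphi},\quad
\norm{D^2y_{j+1}}\le\norm{D^2\varphi}+\norm{D\varphi}^2,\quad
\norm{\Delta y_{j+1}}\le\norm{\Delta\varphi}+\sqrt d\,\norm{D\varphi}^2.
\]
This proves \eqref{eq:derivs} by induction. At most $\tau$ columns of $\bar Z$ depend on $w$, and each is some $y_j$ divided by at least $\sigma\gamma^j\sqrt d$. Therefore
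\begin{equation}\label{eq:Zderivs}
\norm{D\bar Z}\lesssim d^{-1/2},\qquad \norm{D^2\bar Z}\lesssim\nu d^{-1/2}.
\end{equation}

\textbf{(a).} A noise vector is changed in at most one stage, by at most $k$ moves, each of length at most $\norm{\bar h}/\rho_0$. Once defined, a phase $\varphi_j$ is changed only in stages $t$ with $j<t\le j+\tau$. There its derivative in $w$ is $O(\sigma\gamma^{j-t+\tau+1})=O(1)$. By \eqref{eq:Zderivs}, each of the at most $d$ columns of $\bar Z$ moves by $O(k^{-3}d^{-1/2})$ in total.

\textbf{(b).} By \eqref{eq:derivs}, $\norm{J}\lesssim1$, $\norm{DJ}\lesssim\nu$ and $\norm{\Delta\Psi}\lesssim\nu\sqrt d$. On the ball of radius $k^{-3}$ about $w$, we thus have $\smin(J)>2\rho_0$, and $\bar Z$ remains well conditioned. Write $X_h=J^\T\zeta$ with $\zeta=(JJ^\T)^{-1}\bar h$. On this ball,
\[
\norm{X_h}+\norm{\zeta}\lesssim\norm{\bar h},\qquad
\norm{DX_h}+\norm{D\zeta}\lesssim\nu\norm{\bar h}=\norm{h}.
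\]
So the flow stays in the ball, the second operation does not reject, and
\begin{equation}\label{eq:flow}
\norm{w'-w}\lesssim\norm{\bar h},\qquad \norm{w'-w-X_h(w)}\lesssim\norm{h}\norm{\bar h}.
\end{equation}
The matrix $J^\T D\zeta$ has rank at most $(\tau+1)k^2$. Hence
\[
|\operatorname{div}X_h|=\big|\ip{\zeta}{\Delta\Psi}+\operatorname{tr}(J^\T D\zeta)\big|\lesssim(\sqrt d+k^2)\norm{h}\lesssim k^{-4}.
\]
By Liouville's formula, $\log\det D\Phi_h(w)=O(k^{-4})$.

Up to an additive constant, the first term of $H$ is $\frac{k^2}2\log\det(Q^{-2}I+\bar Z^\T\bar Z)$. Along directions of unit operator norm, its first two derivatives are $k^2$ times traces of bounded matrices of size at most $d$. Those of the second term are $O(d)$ times traces of bounded $k\times k$ matrices. All are $O(k^2d)$. By \eqref{eq:Zderivs}, on the ball,
\[
\norm{\nabla f}\lesssim k^2\sqrt d,\qquad \norm{\nabla^2f}\lesssim k^2(1+\nu\sqrt d).
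\]
Taylor's theorem, \eqref{eq:h} and \eqref{eq:flow} now give
\[
f(w')-f(w)=\ip{\nabla f(w)}{X_h(w)}+O\big(k^2\sqrt d\,\norm{h}\norm{\bar h}+k^2\norm{\bar h}^2\big)
=\ip{\nabla f(w)}{X_h(w)}+O(k^{-6}).
\]
The main term is linear in $h$, whose law is symmetric. It is therefore nonnegative with probability at least $1/2$. In that case the trial is accepted with probability $1-o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b) and (c)}\label{sec:proof}

One issue remains. Steering needs regular phases, and we have not shown that a long trajectory stays regular. We do not need to. The simulator reaches the first irregular phase, and that phase itself reveals that the labels are not uniform.

\paragraph{Step 1: Reduce to the first $k$ rows.}
For (b), put $v=1-\alpha$ and $e_j=\norm{\hat a_j-a_j}^2/\gamma^2$. For (c), put $v=1/2$ and $e_j=(\hat z_j-\sin\ip{a_j}{z^{(m)}_{T-1}})^2$, after clipping $\hat z$ to $[-1,1]^d$, which can only reduce the error. If the claim is false, there is $p>0$ such that, for infinitely many $d$, we have $d^{-1}\sum_je_j\le v-\e$ with probability at least $p$. We restrict to these $d$.

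For a permutation matrix $P$, the ensemble is invariant under $(A,z)\mapsto(PAP^\T,Pz)$. Apply the procedure to data with uniformly permuted coordinates, and undo the permutation on its output. This preserves the law of the total error and makes the $e_j$ exchangeable. Markov's inequality, conditionally on their multiset, gives
\begin{equation}\label{eq:firstk}
\mathbb P\Big(k^{-1}\sum_{j\le k}e_j\le v-\e/2\Big)\ge p\e/2.
\end{equation}

\paragraph{Step 2: The test.}
Given $\theta$ and a supply of samples, run the simulator. Raise an \emph{alarm} if, right after some stage, at least $\e k/4$ of the first $k$ coordinates of $\cos\varphi_t$ have modulus below $2\eta$. Accept if an alarm occurs before any failure, and reject if a failure occurs first.

If neither occurs, run the procedure of Step~1 on the simulated dataset. Compute $e'_j$ like $e_j$, with $A'$ in place of $A$ for (b), and with $\varphi_{T-1}^{(m)}$ in place of $Az_{T-1}^{(m)}$ for (c). Accept if and only if
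\begin{equation}\label{eq:test}
k^{-1}\sum_{j\le k}e_j'\le v-\e/4.
\end{equation}
The test is efficient; Appendix~\ref{app:precision} treats precision. We analyze it through the completed simulator, which agrees with the simulator until the first failure.

\paragraph{Step 3: Uniform labels.}
We use Propositions~\ref{prop:exact} and~\ref{prop:worlds}(a). A uniform phase has $|\cos|<2\eta$ with probability at most $2\eta=\e/8$. By a Chernoff bound, an alarm has probability at most $mTe^{-\e k/24}$.

For (b), condition on the dataset and the randomness of the estimator. Then $(\hat A-A')_{[k]}\Pi_V/(\gamma\sqrt k)$ is Gaussian, and its covariance has trace $(1-\theta^2)v$ and norm at most $1/(kd)$. By (F2), \eqref{eq:test} has probability at most $e^{-ckd}$. For (c), given $\hat z$, the variables $e'_1,\dots,e'_k$ are independent, lie in $[0,4]$, and have mean at least $1/2$. By Hoeffding's inequality, \eqref{eq:test} has probability at most $e^{-ck}$. So for every $\theta$ and large $d$, the test accepts with probability at most $e^{-ck}$.

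\paragraph{Step 4: LWE labels.}
Fix the secret $s$ and take $\theta=2\pi\norm{s}/k^3$. Define $A$ and $U^\circ$ from the \emph{final} output of the completed simulator, as in Proposition~\ref{prop:worlds}(b). Let $\omega$ be the first stage whose final vector $Az_t$ is not regular, with $\omega=\infty$ if there is none. By Propositions~\ref{prop:exact} and~\ref{prop:worlds}(b), the final output has the following properties w.h.p.
\begin{enumerate}[label=(\roman*)]
\item The conclusions of Propositions~\ref{prop:linear} and~\ref{prop:worlds}(b)(i) hold. Also $\norm{A}\le3\gamma$, $\norm{U}\le2$, and all noises have norm at most $2\sqrt d$.
\item At every stage up to and including $\omega$, $\smin(J(A,U^\circ,Az_{t-\tau},\dots,Az_{t-1}))\ge4\rho_0$. Indeed, these phases belong to the linear phase or to stages before $\omega$, so they are regular. Apply Proposition~\ref{prop:control} and a union bound over stages.
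\item If $\omega<\infty$, then at that stage at least $\e k/4$ of the first $k$ coordinates of $\cos(Az_t)$ have modulus below $\eta$. Indeed, permuting coordinates preserves both the ensemble and $\omega$. Given its size, which exceeds $\e d/2$, the set of such coordinates is thus uniformly random under the ensemble. Apply Chebyshev's inequality.
\end{enumerate}
By Proposition~\ref{prop:accept}(a), every intermediate value of a noise, a phase or $\bar Z$ is within $o(1)$ of its final value. The matrix \eqref{eq:J} is Lipschitz in $\bar A$, $U$ and the phases when the first two are bounded. So (i) and (ii) imply that every stage up to and including $\omega$ begins with steerable variables.

Rejected trials change nothing. By Proposition~\ref{prop:accept}(b), the probability that some stage begins with steerable variables and then fails is at most $mT(2/3)^k=o(1)$.

Outside an event of probability $o(1)$, there are therefore two cases. If $\omega<\infty$, the simulator completes stage $\omega$ without failure, and (iii) raises an alarm, so the test accepts. If $\omega=\infty$, the simulator never fails, and its dataset is the final one. By (i), the root mean squares of $(e_j)_{j\le k}$ and $(e'_j)_{j\le k}$ differ by $o(1)$, so the event in \eqref{eq:firstk} implies acceptance. By Proposition~\ref{prop:worlds}(b)(ii), the test accepts with probability at least $p\e/2-o(1)$, uniformly in $s$.

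\paragraph{Step 5: Final result.}
The integer $\norm{s}^2$ lies in $\{0,\dots,k^3\}$. Run the test with fresh samples for each corresponding $\theta$, and accept if any run accepts. This accepts uniform pairs with probability at most $(k^3+1)e^{-ck}\to0$, and LWE pairs with probability at least $p\e/2-o(1)$. Its size is polynomial in $d$, and hence in $k$. This contradicts Assumption~\ref{asm:lwe}. \qed

\section{Conclusion}\label{sec:conclusion}

For high-gain sinusoidal dynamics, the statistical sample size is $mT$. Under LWE, an efficient estimator can use only $\tau m$ transitions until that number reaches the dimension. Restarts are therefore a computational resource even when they are not a statistical one. Several questions remain open.
\begin{enumerate}[label=(\alph*)]
\item \textit{Rates above the threshold:} Theorem~\ref{thm:main}(a) gives only small relative error. We do not show that the rate $1/(mT)$, or accurate prediction, becomes efficiently attainable as soon as $\alpha>1$.
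\item \textit{Moderate gain:} The condition $\kappa>1/2$ enters through worst-case factors of $\sqrt d$ in Propositions~\ref{prop:linear} and~\ref{prop:accept}. We expect the same threshold for every $\kappa>0$. At constant gain, $\tau$ grows as the noise vanishes, and our reduction does not apply.
\item \textit{Other feedback systems:} Proposition~\ref{prop:exact} uses no property of the sine beyond smoothness. Steering may transfer other hardness results for i.i.d.\ inputs to systems that generate their own inputs.
\end{enumerate}

{\footnotesize
\begin{thebibliography}{99}
\bibitem{tu} S.~Tu, R.~Frostig, M.~Soltanolkotabi. Learning from many trajectories. \emph{JMLR}, 25, 2024.
\bibitem{ziemann} I.~Ziemann, S.~Tu, G.~J.~Pappas, N.~Matni. Sharp rates in dependent learning theory: Avoiding sample size deflation for the square loss. \emph{ICML}, 2024.
\bibitem{source} E.~Shekhtman, Y.~Zhou, I.~Ziemann, N.~Matni, S.~Tu. Nearly instance-optimal parameter recovery from many trajectories via Hellinger localization. arXiv preprint, October 2025.
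\bibitem{tsiamis} A.~Tsiamis, G.~J.~Pappas. Linear systems can be hard to learn. arXiv:2104.01120, 2021.
\bibitem{foster} D.~J.~Foster, A.~Rakhlin, T.~Sarkar. Learning nonlinear dynamical systems from a single trajectory. \emph{L4DC}, 2020.
\bibitem{kowshik} S.~Kowshik, D.~Nagaraj, P.~Jain, P.~Netrapalli. Near-optimal offline and streaming algorithms for learning non-linear dynamical systems. \emph{NeurIPS}, 2021.
\bibitem{song} M.~J.~Song, I.~Zadik, J.~Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.
\bibitem{bruna} J.~Bruna, O.~Regev, M.~J.~Song, Y.~Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem{gupte} A.~Gupte, N.~Vafa, V.~Vaikuntanathan. Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. \emph{FOCS}, 2022.
\bibitem{daniely} A.~Daniely, G.~Vardi. Hardness of learning neural networks with natural weights. \emph{NeurIPS}, 2020.
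\bibitem{dogariu} E.~Dogariu, A.~Brahmbhatt, E.~Hazan. Universal learning of nonlinear dynamics. arXiv:2508.11990, 2025.
\bibitem{golowich} N.~Golowich, A.~Moitra, D.~Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.
\bibitem{mikhaeil} J.~M.~Mikhaeil, Z.~Monfared, D.~Durstewitz. On the difficulty of learning chaotic dynamics with RNNs. \emph{NeurIPS}, 2022.
\bibitem{hazan} E.~Hazan, S.~Shalev-Shwartz, N.~Srebro. Research program: Theory of learning in dynamical systems. arXiv:2512.19410, 2025.
\bibitem{scs} H.~Sompolinsky, A.~Crisanti, H.-J.~Sommers. Chaos in random neural networks. \emph{Phys.\ Rev.\ Lett.}, 61, 1988.
\bibitem{shinbrot} T.~Shinbrot, E.~Ott, C.~Grebogi, J.~A.~Yorke. Using chaos to direct trajectories to targets. \emph{Phys.\ Rev.\ Lett.}, 65, 1990.
\bibitem{hayes} S.~Hayes, C.~Grebogi, E.~Ott. Communicating with chaos. \emph{Phys.\ Rev.\ Lett.}, 70, 1993.
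\bibitem{tierney} L.~Tierney. A note on Metropolis--Hastings kernels for general state spaces. \emph{Ann.\ Appl.\ Probab.}, 8, 1998.
\bibitem{bolthausen} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm.\ Math.\ Phys.}, 325, 2014.
\bibitem{simchowitz} M.~Simchowitz, H.~Mania, S.~Tu, M.~I.~Jordan, B.~Recht. Learning without mixing: Towards a sharp analysis of linear system identification. \emph{COLT}, 2018.
\bibitem{liang} T.~Liang, A.~Rakhlin, K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{regev} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J.~ACM}, 56, 2009.
\bibitem{acps} B.~Applebaum, D.~Cash, C.~Peikert, A.~Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. \emph{CRYPTO}, 2009.
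\bibitem{davidson} K.~R.~Davidson, S.~J.~Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{anderson} T.~W.~Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc.\ AMS}, 6, 1955.
\bibitem{laurent} B.~Laurent, P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann.\ Statist.}, 28, 2000.
\end{thebibliography}
}

\appendix

\section{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

The likelihood separates over rows. Fix a row $a$, and list the $N$ transitions $z_t\to z_{t+1}$ with $t\ge1$, trajectory by trajectory. Given the past, each input has the form $z=\bar z+\sigma w$ with $\bar z\in[-1,1]^d$. The response is $y=\sin\ip{a}{z}+\sigma\xi$, with $\xi$ a fresh standard Gaussian. The estimator minimizes $\calL(b)=\sum(y-\sin\ip{b}{z})^2$ over $\norm{b}\le R$. As in \cite[Appendix~D]{source}, we factor
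\[
f_b(z):=\sin\ip{b}{z}-\sin\ip{a}{z}=2\cos\frac{\ip{b+a}{z}}2\,\sin\frac{\ip{b-a}{z}}2.
\]

\paragraph{Small-ball bound.}
By \cite[Proposition~D.1]{source}, a Gaussian $g$ with any mean and standard deviation $r$ satisfies $\mathbb P(|\cos g|\le u)\le C\max\{1,1/r\}u$ for all $u>0$. The same holds for the sine. So each of the bounds
\[
\cos^2\frac{\ip{b+a}{z}}2\gtrsim\min\{1,\sigma^2\norm{b+a}^2\},\qquad
\sin^2\frac{\ip{b-a}{z}}2\gtrsim\min\{1,\sigma^2\norm{b-a}^2\}
\]
holds with conditional probability at least $3/4$. If $\norm{b+a}\le d^{-1/2}$, the argument of the cosine is at most $3/2$ in modulus with probability at least $3/4$. Hence, for every $b$, the squared cosine is also $\gtrsim\sigma^2/d$ with probability at least $3/4$. One of $\norm{b+a}$ and $\norm{b-a}$ is at least $a_{\min}$. In either case, with conditional probability at least $1/2$,
\[
f_b(z)^2\gtrsim\mu^2\sigma^2\min\{1/d,\norm{b-a}^2\}.
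\]
By the Azuma--Hoeffding inequality, this holds for at least $N/4$ transitions, except with probability $e^{-N/8}$.

\paragraph{Offset bound.}
The process $\exp\big(\sum\xi f_b/(2\sigma)-\sum f_b^2/(8\sigma^2)\big)$ is a martingale of mean one. So $2\sigma\sum\xi f_b\le\frac12\sum f_b^2+4\sigma^2L$, except with probability $e^{-L}$. Since $\calL(b)-\calL(a)=\sum f_b^2-2\sigma\sum\xi f_b$, we obtain
\begin{equation}\label{eq:excess}
\calL(b)-\calL(a)\ge cN\mu^2\sigma^2\min\{1/d,\norm{b-a}^2\}-4\sigma^2L.
\end{equation}

\paragraph{Final result.}
Take a net of the ball at resolution $\varrho=\sigma^2\delta/(Nd)$, of size at most $(3R/\varrho)^d$. With $L=Cd\ell$, a union bound gives \eqref{eq:excess} for all rows and net points, with probability at least $1-\delta/2$. By Markov's inequality, the squared norms of all noises sum to at most $4Nd/\delta$ with probability at least $1-\delta/2$. On that event, $\calL$ is $O(Nd/\delta)$-Lipschitz for every row. The net point $b$ nearest to the minimizer then satisfies $\calL(b)-\calL(a)\lesssim\sigma^2$. By \eqref{eq:excess},
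\[
\min\{1/d,\norm{b-a}^2\}\lesssim\frac{d\ell}{\mu^2N}.
\]
The assumption on $N$ forces the minimum to equal $\norm{b-a}^2$. Since $\varrho^2\le1/N$, the same bound holds for the minimizer. Summing over the rows proves the theorem. \qed

\section{Numerical Precision in the Reduction}\label{app:precision}

We described the test in exact arithmetic, as is customary for continuous versions of LWE. To implement it with finitely many bits, reject at once unless $\norm{A'}\le4\gamma$, $\norm{U}\le2$ and $\bar Z$ is well conditioned. Reject also if a noise vector is drawn with norm above $2\sqrt d$. These rules cost $o(1)$ in Step~4 and can only help in Step~3. By Proposition~\ref{prop:accept}(a), the bounds persist up to $o(1)$ throughout the run.

On the region $\smin(J)\ge\rho_0/2$, the field $X_h$ and its divergence are built from sines, cosines, products and inverses of well-conditioned matrices. They extend holomorphically, with polynomial bounds, to a complex neighborhood of inverse-polynomial radius. Taylor-series integration with polynomially many steps therefore computes $\Phi_h$ and $\log\det D\Phi_h$ to $L$ bits in time $\operatorname{poly}(d,L)$. The simulator performs polynomially many operations, and each magnifies an error by at most a polynomial factor. A polynomial $L$ thus keeps the numerical run exponentially close to the exact run, as long as their discrete decisions agree.

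Within a trial, the decisions are the reduction modulo $1$ that defines $h$, the comparison with $\rho$, and the Metropolis coin. Each involves a fresh uniform variable. Making them to sufficiently small inverse-polynomial accuracy gives total disagreement probability $o(k^{-3})$. The same bound holds for rounding the final dataset, once $L$ sufficiently exceeds the input length of the estimator, because each coordinate of the exact dataset has density at most $1/\sigma$. The initial checks, the alarm and \eqref{eq:test} all have constant slack. Hence the conclusion of Step~5 holds for the numerical test.

\end{document}
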